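# Most Favourable Gaussian Dependence in Sequential Multiple Testing: A Staircase Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Bhandari showed that a common correlation $\rho$ among $K$ Gaussian streams multiplies the optimal expected sample size for identifying a known number of signals by $1-\rho$. We ask how much more can be gained by leaving the equicorrelated model. We minimize the optimal worst-case expected sample size over all known correlation matrices within Kullback–Leibler divergence $D$ of that model. The signals have a common known mean, $K\to\infty$, and the familywise error levels vanish faster than every power of $K$. If $D$ stays far below $\frac32\log K$, nothing is gained to first order, and this radius is sharp. Beyond it the gain comes in whole steps. If $D=c\log K$ with $|c-h|<\frac12$ for an integer $h\ge1$, and there are at least $h$ signals and $h$ nulls, the sample size is divided by exactly $h$. The lower bound is a packing argument. The matching matrices are built from Sidon sets, and all their correlations equal $\rho+O(1/K)$. We also find the exact profile of the first step. At moderate error levels, and for $D$ small relative to the number of signals, we obtain a different sharp formula whose lower bound covers non-Gaussian noise.

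**Keywords.** *Sequential multiple testing, Gap rule, Correlated Gaussian streams, Total correlation, Sidon sets.*

## 1 Introduction

In sequential multiple testing, one observes $K$ data streams until the streams carrying a signal can be named with prescribed familywise error rates $\alpha$ and $\beta$. For independent streams and a known number $m$ of signals, Song and Fellouris (2017) proved that the gap rule is asymptotically optimal. He and Bartroff (2021) treated other error rates, and Liu and Song (2026) developed a second-order theory.

Dey and Bhandari (2023) studied Gaussian streams with common correlation $\rho$. For signals of mean $\mu$, their gap rule has the optimal first-order expected sample size
$$n_*:=\frac{1-\rho}{\mu^2}\,b,\qquad b:=|\log(\alpha\wedge\beta)|.$$
They interpret the factor $1-\rho$ as a blessing of dependence, and they ask what happens under general dependence and general distributions. This leads to two quantitative questions.

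1. How far from equicorrelation must the streams be before $n_*$ can be improved?
2. What is the largest improvement available at a given distance?

We measure distance by the Kullback–Leibler divergence of one observation vector from the equicorrelated law. When $\rho=0$, this is the total correlation of the streams.

The closest earlier work is that of Chaudhuri and Fellouris (2024). For a given dependence structure and fixed $K$, they express the optimal sample size through the divergence to the nearest wrong configuration. Our problem is to optimize that quantity over the dependence structure. Gains from correlation also appear in sparse detection (Hall and Jin, 2010) and in best arm identification (Saad, Blanchard and Verzelen, 2023). For fixed samples, Butucea et al. (2018) found the exact recovery boundary under independence and showed that independence is least favourable. Gao and Stoev (2020) showed that thresholding procedures cannot cross this boundary when Gaussian correlations decay uniformly. To our knowledge, the most favourable dependence at a given divergence has not been determined before. Table 1 lists our answers.

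| Radius $D$ | Number of signals | Error levels | Best sample size | Result |
|---|---|---|---|---|
| $D-\frac32\log K\to-\infty$ | $m\ge1$ | $b\gg\log K$ | $n_*$ | Theorem 2 |
| $D=\frac32\log K+x$ | $m\ge2$ | $b\gg\log K$ | $n_*/\min\{2,1+6e^{2x+1}\}$ | Theorem 2 |
| $D=c\log K$, $h-\frac12<c<h+\frac12$ | $m\ge h\ge1$ | $b\gg\log K$ | $n_*/h$ | Theorem 1 |
| $\log K\ll D=K^{o(1)}$ | $m\ge D$ | $b\gg D$ | $n_*(\log K)/D$ | Theorem 3 |
| $1\le D\ll K$ | $m\gg D\log\frac KD$ | $b\ll D+\log K$ | $\frac{2(1-\rho)}{\mu^2}\Big(\sqrt{\log\frac mD}+\sqrt{\log\frac KD}\Big)^2$ | Theorem 4 |

*Table 1. First-order minimax expected sample size under the most favourable known correlation matrix within divergence $D$. Here $m\le K/2$ is known, $h$ is a fixed integer, $K\to\infty$ and $\alpha,\beta\to0$.*

Under the conditions in the table, **our contributions** are the following.

1. The constant of Dey and Bhandari cannot be improved up to radius $\frac32\log K$, and it can be improved at that radius. If only bounds on the number of signals are known, the radius is $\frac12\log K$. We compute both transitions exactly.
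2. Past these radii the best gain is a step function of $D/\log K$. Starting from independence, equicorrelation spends total correlation about $\frac K2\log h$ to gain an integer factor $h\ge2$. We show that $(h-\frac12)\log K+O(1)$ is both sufficient and necessary.
3. At moderate error levels, divergence $D$ acts by dividing both multiplicities, $m$ and $K$, by $D$. Non-Gaussian noise at the same divergence does no better.

Two ideas come from coding theory. Our construction uses the $B_h$ sets of Bose and Chowla (1962) as a checksum, as Graham and Sloane (1980) did for constant weight codes; see Kovačević (2014) for lattices. Our lower bound follows the logic of the Hamming bound. The new steps are to realize such a checksum inside a correlation matrix at minimal cost, and to show that no correlation matrix does better.

Section 2 fixes the framework, and Section 3 reduces sample sizes to a quadratic form. Section 4 proves the main results. Section 5 treats false discovery rates, Section 6 treats moderate error levels, and Section 7 lists what remains open.

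We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_A$ for the indicator vector of $A\subseteq[K]$, and $e_i=\mathbf 1_{\{i\}}$. The Euclidean norm is $|\cdot|$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.

## 2 Preliminaries

### 2.1 The Testing Framework

Fix $\mu>0$ and $\rho\in[0,1)$. Put $s=1-\rho$ and $M=\rho\mathbf 1\mathbf 1^\top+sI$. We observe independent vectors
$$X_n\sim N(\mu\mathbf 1_A,\Sigma),\qquad n\ge1,$$
with partial sums $S_n=(S_{1,n},\dots,S_{K,n})$. The matrix $\Sigma$ is a known positive definite correlation matrix. The signal set $A$ is unknown and belongs to a class $\mathcal P$, which is one of
$$\mathcal P_m=\{A:|A|=m\},\qquad \mathcal P_{\ell,u}=\{A:\ell<|A|<u\},\quad 0<\ell<u<K.$$
Replacing $X_n$ by $\mu\mathbf 1-X_n$ exchanges signals and nulls, so we always take $1\le m\le K/2$.

A sequential test consists of an almost surely finite stopping time $T$ and a decision $\hat A$ based on $X_1,\dots,X_T$. The class $\Delta_{\alpha,\beta}(\mathcal P,\Sigma)$ contains the tests satisfying
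$$\mathbb P_A(\hat A\setminus A\ne\emptyset)\le\alpha,\qquad \mathbb P_A(A\setminus\hat A\ne\emptyset)\le\beta\qquad\text{for all }A\in\mathcal P.$$

### 2.2 Optimality over a Neighbourhood of Equicorrelation

Let $\operatorname{Div}(\Sigma)=\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,M)\big)$. For $D\ge0$, define
$$N^*(D,\mathcal P)=\inf_{\Sigma:\ \operatorname{Div}(\Sigma)\le D}\ \ \inf_{(T,\hat A)\in\Delta_{\alpha,\beta}(\mathcal P,\Sigma)}\ \ \max_{A\in\mathcal P}\mathbb E_A[T].$$

All limits are taken as $K\to\infty$ and $\alpha,\beta\to0$. The quantities $m,\ell,u,D,\Sigma$ may depend on $K$. We write $x\sim y$ if $x/y\to1$, and $x\ll y$ if $x/y\to0$.

## 3 Expected Sample Size of a Multi-hypothesis SPRT

Set
$$Q(v)=s\,v^\top\Sigma^{-1}v,\qquad \theta=\frac{\mu^2}{2s},\qquad d(A)=\min_{B\in\mathcal P\setminus\{A\}}Q(\mathbf 1_A-\mathbf 1_B).$$
The divergence per observation between configurations $A$ and $B$ is $\theta Q(\mathbf 1_A-\mathbf 1_B)$, and $b/\theta=2n_*$. The two lemmas below use classical arguments. We include them because we need uniformity in $K$.

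**Lemma 1.** *Let $A\ne B$ belong to $\mathcal P$. If neither contains the other, every test in $\Delta_{\alpha,\beta}(\mathcal P,\Sigma)$ satisfies*
$$\mathbb E_A[T]\ge\frac{(1-\alpha-\beta)b-\log2}{\theta Q(\mathbf 1_A-\mathbf 1_B)}=(1-o(1))\frac{2n_*}{Q(\mathbf 1_A-\mathbf 1_B)}.$$
*If one contains the other, the same bound holds for $\max\{\mathbb E_A[T],\mathbb E_B[T]\}$.*

*Proof.* The binary divergence satisfies
$$\mathrm{kl}(p,p')\ge p\log(1/p')-\log2.\tag{1}$$
Wald's identity and the information inequality (Tartakovsky, Nikiforov and Basseville, 2014, Lemma 3.2.1) give
$$\theta Q(\mathbf 1_A-\mathbf 1_B)\,\mathbb E_A[T]\ge \mathrm{kl}\big(\mathbb P_A(\hat A=A),\mathbb P_B(\hat A=A)\big).$$
The first probability is at least $1-\alpha-\beta$. The second is at most $\alpha$ if $A\not\subseteq B$, and at most $\beta$ if $B\not\subseteq A$. For nested sets, label them so that the smaller level applies. ∎

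For a nonconstant $v\in\{0,\pm1\}^K$, let $v^\circ$ be obtained by subtracting a most frequent entry of $v$ from every coordinate. Then $v^\circ\in\{0,\pm1,\pm2\}^K$, and its number $j=j(v)$ of nonzero entries satisfies $1\le j\le2K/3$. By Cauchy–Schwarz,
$$|\Pi v|^2=|\Pi v^\circ|^2\ge|v^\circ|^2(1-j/K)\ge j(1-j/K)\ge j/3.\tag{2}$$

**Lemma 2.** *Suppose that $Q(v)\ge\frac34|\Pi v|^2$ for all $v$, and let $d>0$ satisfy $b\gg d\log K$. Some test in $\Delta_{\alpha,\beta}(\mathcal P,\Sigma)$ has $\mathbb E_A[T]\le(1+o(1))\,2n_*/d$, uniformly over all $A$ with $d(A)\ge d$.*

*Proof.* Put $\Lambda=4\log(8K)$. At most $3(2K)^j$ vectors have $j(v)=j$, and each has $Q(v)\ge j/4$ by (2). Hence
$$\sum_{v\in\{0,\pm1\}^K\text{ nonconstant}}e^{-\Lambda Q(v)}\le3\sum_{j\ge1}4^{-j}=1.\tag{3}$$
Differences of distinct members of $\mathcal P$ are nonconstant, because $\emptyset\notin\mathcal P$.

We use a weighted version of the test of Armitage (1950). Let $L_n(A,B)$ be the log-likelihood ratio of $A$ against $B$, and write $Q_{AB}=Q(\mathbf 1_A-\mathbf 1_B)$. Stop and select $A$ as soon as
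$$L_n(A,B)\ge b+\Lambda Q_{AB}\qquad\text{for all }B\in\mathcal P\setminus\{A\}.$$
This time is almost surely finite by the strong law. A change of measure gives $\mathbb P_B(\hat A=A)\le e^{-b-\Lambda Q_{AB}}$. By (3), $\mathbb P_B(\hat A\ne B)\le e^{-b}$, so the test is valid.

Under $\mathbb P_A$ we have $L_n(A,B)\sim N(n\theta Q_{AB},2n\theta Q_{AB})$. Put $n_0=(b/d+\Lambda)/\theta\sim2n_*/d$. If $d(A)\ge d$, the threshold for $B$ is at most $n_0\theta Q_{AB}$. Fix $\varepsilon\in(0,1)$. For $n\ge(1+\varepsilon)n_0$,
$$\mathbb P_A(T>n)\le\sum_{B\neq A}e^{-\theta Q_{AB}(n-n_0)^2/(4n)}\le\sum_{B\neq A}e^{-\theta Q_{AB}n\varepsilon^2/16}\le e^{-\theta dn\varepsilon^2/32}.$$
The last step uses (3) and $\theta n\varepsilon^2/32\ge\Lambda$, which holds for large $K$. Summing over $n$ gives
$$\mathbb E_A[T]\le(1+\varepsilon)n_0+1+\frac{32}{\theta d\varepsilon^2}=(1+\varepsilon+o(1))n_0.\qquad∎$$

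**Remark 1.** For $\Sigma=M$,
$$Q(v)=|v|^2-\frac{\rho(\mathbf 1^\top v)^2}{1+(K-1)\rho}\ge|\Pi v|^2.$$
If $b\gg\log K$, the lemmas and (2) give $N^*(0,\mathcal P_m)\sim n_*$. They also give $N^*(0,\mathcal P_{\ell,u})\sim2n_*$ when that class contains sets of two sizes. These are the two constants of Dey and Bhandari. The second needs $K\to\infty$: for fixed $K$ and $\rho>0$ we have $Q(e_i)<1$, and Lemma 1 gives a strictly larger constant. Our proofs do not use their theorems.

## 4 Main Results under Familywise Error Control

### 4.1 A representation of the information in an arbitrary matrix

Let $\psi(t)=\log(1+t)-t/(1+t)$ for $t\ge0$. This function is increasing, $\psi(t)\ge\log t-1$, and $\psi(t)=\log t-1+o(1)$ as $t\to\infty$.

**Lemma 3.** *If $\operatorname{Div}(\Sigma)\le D$, there are numbers $t_1,\dots,t_K\ge0$ and vectors $z_i=(z_{ik})_{k\le K}$, $i\in[K]$, such that*
$$\sum_k\psi(t_k)\le2D,\qquad\sum_iz_{ik}^2\le t_k,\qquad Q(v)\le|v|^2+\Big|\sum_iv_iz_i\Big|^2\ \text{ for all }v.\tag{4}$$

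*Proof.* Let $\lambda_k$ and $f_k$ be the eigenvalues and orthonormal eigenvectors of $M^{-1/2}\Sigma M^{-1/2}$. Then $2\operatorname{Div}(\Sigma)=\sum_k(\lambda_k-1-\log\lambda_k)$. Put $t_k=(1/\lambda_k-1)_+$. The $k$th summand equals $\psi(t_k)$ if $\lambda_k\le1$, and it is nonnegative otherwise.

Let $g_k=\sqrt s\,M^{-1/2}f_k$. Then $\sum_kg_kg_k^\top=sM^{-1}\preceq I$, so $|g_k|\le1$ and
$$Q(v)=\sum_k\frac{(g_k^\top v)^2}{\lambda_k}\le|v|^2+\sum_kt_k(g_k^\top v)^2.$$
Take $z_{ik}=\sqrt{t_k}\,(g_k)_i$. ∎

Thus the departure from $M$ supplies at most a noisy reading of the checksum $\sum_{i\in A}z_i$. The next lemma shows that few coordinates of this checksum matter.

**Lemma 4.** *Fix $\delta_0,\eta\in(0,1)$. In Lemma 3, suppose that $D\le2h\log K$ for an integer $1\le h\le K^{\delta_0}$. Call $k$ heavy if $t_k>\eta K/h$, and light otherwise. Let $r$ be the number of heavy indices. There is a constant $C$, depending only on $\delta_0$, such that for $K\ge K_0(\delta_0,\eta)$,*
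$$\prod_{k\text{ heavy}}t_k\le e^{2D+r},\qquad r\le Ch,\qquad\sum_{k\text{ light}}t_k\le C\eta K.\tag{5}$$

*Proof.* The first bound follows from $\psi(t)\ge\log t-1$. It implies $r\{\log(\eta K^{1-\delta_0})-1\}\le4h\log K$, which gives the second.

For $0<y<\frac12$ and $t\geq0$ we have
$$\log(1+yt)\le\psi(t)+2y^2.$$
Indeed, the derivative of $\log(1+yt)-\psi(t)$ has the sign of $y-(1-2y)t$. The maximum is therefore at $t=y/(1-2y)$, where the value is $\log(1-y)+y/(1-y)\le2y^2$.

Take $y=\sqrt{h/K}$ and $\bar t=\eta K/h$. By concavity, $\log(1+yt)\ge(t/\bar t)\log(1+y\bar t)$ for $t\le\bar t$. Hence
$$\sum_{k\text{ light}}t_k\le\frac{\bar t\,(2D+2h)}{\log(1+y\bar t)}\le\eta K\,\frac{4\log K+2}{\log(\eta K^{(1-\delta_0)/2})}\le C\eta K.\qquad∎$$

### 4.2 A lower bound for every correlation matrix

We work under the hypotheses of Lemma 4. Subtract from each $z_i$ the average of $z_1,\dots,z_K$. Then (4) remains true for all $v\perp\mathbf 1$.

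For an $h$-set $G\subseteq[K]$, put $Z(G)=\sum_{i\in G}z_i$. If $G$ is uniformly distributed, the variance formula for sampling without replacement gives
$$\mathbb E\,Z_k(G)^2\le\sigma_k^2:=ht_k/K.$$
By Markov's inequality, with probability at least $1-\eta$ the heavy part of $Z(G)$ lies in the ellipsoid
$$\mathcal E=\Big\{y\in\mathbb R^r:\sum_{k\text{ heavy}}y_k^2/\sigma_k^2\le r/\eta\Big\}.$$

Partition $\mathbb R^r$ into cubes of side $\sqrt\eta$, and let $J$ be the number of cubes meeting $\mathcal E$. If $r=0$, then $J=1$. Otherwise, these cubes all lie in $2\mathcal E$, because $\sigma_k^2>\eta$ for heavy $k$. A Euclidean ball of radius $R$ in $\mathbb R^r$ has volume at most $(2\pi eR^2/r)^{r/2}$. Comparing volumes and using (5), we get
$$J\le\Big(\frac{8\pi e}{\eta^2}\Big)^{r/2}\prod_{k\text{ heavy}}\sigma_k\le e^D\Big(\frac{200h}{\eta^2K}\Big)^{r/2}.\tag{6}$$
For large $K$ the last base is less than one. In all cases, therefore,
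$$J\le1+15\eta^{-1}e^D\sqrt{h/K}.$$

Now let $h\le m$. Draw a uniform $(m-h)$-set $F$, and then a uniform $h$-subset $G$ of its complement. For each $F$, group the $\binom{K-m+h}{h}$ possible sets $G$ by the cube containing the heavy part of $Z(G)$. Permute each group cyclically, and let $G'$ be the image of $G$.

Both $G$ and $G'$ are uniform $h$-subsets of $[K]$. They coincide only if $G$ is alone in its group, so
$$\mathbb P(G'=G)\le\eta+J\Big/\binom{K-m+h}{h}.$$
The heavy part of $Z(G)-Z(G')$ has squared norm at most $r\eta\le C\eta h$. Its light part has expected squared norm at most $4\sum_{k\text{ light}}\sigma_k^2\le4C\eta h$. This squared norm thus exceeds $\sqrt\eta\,h$ with probability at most $4C\sqrt\eta$.

The set $A=F\cup G$ is uniform on $\mathcal P_m$. The set $B=F\cup G'$ also lies in $\mathcal P_m$, and $|\mathbf 1_A-\mathbf 1_B|^2\le2h$. By (4),
$$\mathbb P\big(d(A)>(2+C\eta+\sqrt\eta)h\big)\le\eta+4C\sqrt\eta+\frac{1+15\eta^{-1}e^D\sqrt{h/K}}{\binom{K-m+h}{h}}.$$
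The binomial coefficient is at least $(K/(2h))^h$, which tends to infinity. Letting $K\to\infty$ and then $\eta\to0$ proves the following proposition. Note that its hypothesis implies $D\le2h\log K$ for large $K$.

**Proposition 1.** *Let $1\le h\le m\le K/2$, with $h\le K^{\delta_0}$ for a fixed $\delta_0<1$. Suppose that*
$$e^D\sqrt{h/K}\ll\big(K/(2h)\big)^h.$$
*For each $\varepsilon>0$, the fraction of $A\in\mathcal P_m$ with $d(A)>(2+\varepsilon)h$ tends to zero, uniformly over all $\Sigma$ with $\operatorname{Div}(\Sigma)\le D$.*

At the first two critical radii we can also identify the constants.

**Proposition 2.** *Fix $x\in\mathbb R$. The following bounds hold uniformly over $\operatorname{Div}(\Sigma)\le D$.*

*(a) If $D=\frac12\log K+x$, then $\min_iQ(e_i)\le1+e^{2x+1}+o(1)$.*

*(b) If $D=\frac32\log K+x$, then $\min_{i\ne j}Q(e_i-e_j)\le2+12e^{2x+1}+o(1)$.*

*Proof.* We apply Lemma 4 with $h=1$.

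(a) By (5), $(\eta K/e)^r\le e^{2x}K$. So $r\le1$ for large $K$, and $\sum_kt_k\le(e^{2x+1}+C\eta)K$. Using (4) with the original, uncentred $z_i$,
$$\frac1K\sum_iQ(e_i)\le1+e^{2x+1}+C\eta.$$
Let $\eta\to0$.

(b) Suppose that the minimum is at least $2+\kappa$ along a subsequence, for a fixed $\kappa>0$. Then $|z_i-z_j|^2\ge\kappa$ for all $i\ne j$. By (5), at least $(1-C\sqrt\eta)K$ of the centred $z_i$ have a light part of norm at most $\eta^{1/4}$. The heavy parts of these vectors are pairwise at least $\zeta=\sqrt\kappa-2\eta^{1/4}$ apart.

Take $\eta$ so small that $\zeta>\sqrt{C\eta}$ and $\eta+C\sqrt\eta<\frac12$. These heavy parts then lie in distinct cubes, and at least $K/2$ of them lie in $\mathcal E$. Hence $J\ge K/2$. But $J=1$ if $r=0$, and (6) gives $J=O(\sqrt K)$ if $r\ge2$. So there is exactly one heavy index $k$.

Any $n$ real numbers that are pairwise at least $\zeta$ apart have sum of squares at least $\zeta^2n(n^2-1)/12$. Consequently,
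$$(1-o(1))\,\zeta^2(1-C\sqrt\eta)^3\frac{K^3}{12}\le t_k\le e^{2D+1}=e^{2x+1}K^3.$$
Letting $K\to\infty$ and then $\eta\to0$ gives $\kappa\le12e^{2x+1}$. ∎

### 4.3 Proposed correlation matrices

Call a nonzero $a\in\mathbb R^K$ *flat* if $a\perp\mathbf 1$ and $\max_ia_i^2\le32|a|^2/K$. From now on $K\ge384$, so that $\omega:=128/K\le\frac13$. Any flat vector can be made into a checksum without changing the marginal laws of the streams.

**Lemma 5.** *Let $a$ be flat and let $\kappa>0$. There is a positive definite correlation matrix $R$ with*
$$|R_{ij}|\le\omega\ \ (i\ne j),\qquad R\preceq(1+\omega)I,\qquad R^{-1}\succeq(1+\omega)^{-1}I+\kappa aa^\top.$$
*The correlation matrix $\Sigma=\rho\mathbf 1\mathbf 1^\top+sR$ satisfies*
$$Q(v)\ge\frac{|\Pi v|^2}{1+\omega}+\kappa(a^\top v)^2\ \text{ for all }v,\qquad\operatorname{Div}(\Sigma)\le\tfrac12\psi\big((1+\omega)\kappa|a|^2\big).\tag{7}$$
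*In particular, $\Sigma$ satisfies the hypothesis on $Q$ in Lemma 2.*

*Proof.* For $0\le y\le1/|a|$ we have $|ya_i|\le\frac12$. Let $w_i\in[-1,1]$ be the solution of $w_i/(1+w_i^2)=ya_i$. Then $w_i^2\le4y^2a_i^2\le\omega$, and
$$q:=\sum_i\frac{w_i^2}{1+w_i^2}=\sum_iy^2a_i^2(1+w_i^2)\in\big[y^2|a|^2,\ (1+\omega)y^2|a|^2\big].$$
The continuous function $q+y^2/\kappa$ is zero at $y=0$ and exceeds one at $y=1/|a|$. Choose $y$ at which it equals one, and set
$$R=\operatorname{diag}(1+w_i^2)-ww^\top.$$
This matrix has unit diagonal and satisfies the first two bounds. The Sherman–Morrison formula gives
$$R^{-1}=\operatorname{diag}\Big(\frac1{1+w_i^2}\Big)+\frac{y^2}{1-q}\,aa^\top=\operatorname{diag}\Big(\frac1{1+w_i^2}\Big)+\kappa aa^\top.$$
This proves positive definiteness and the third bound.

Given $v$, put $f=\Sigma^{-1}v$ and $g=sRf$. Then $g-v$ is a multiple of $\mathbf 1$, so $|g|\ge|\Pi v|$ and $a^\top g=a^\top v$. The first part of (7) follows from
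$$Q(v)=sf^\top\Sigma f\ge s^2f^\top Rf=g^\top R^{-1}g.$$

Next, $\det R=(1-q)\prod_i(1+w_i^2)\ge(1-q)e^q$. Multiplying by $\sqrt s$ and adding an independent common Gaussian factor of variance $\rho$ maps $N(0,R)$ to $N(0,\Sigma)$, and $N(0,I)$ to $N(0,M)$. By data processing,
$$2\operatorname{Div}(\Sigma)\le-\log\det R\le-\log(1-q)-q=\psi\Big(\frac q{1-q}\Big).$$
Finally, $q/(1-q)=\kappa q/y^2\le(1+\omega)\kappa|a|^2$. ∎

To choose $a$ we use the theorem of Bose and Chowla (1962): *for every prime $p$ and every $h\ge2$, there are $p$ integers in $[0,p^h)$ such that distinct multisets of $h$ of them have distinct sums.*

By Bertrand's postulate, there are thus $K$ such integers $c_1,\dots,c_K$ in $[0,(2K)^h)$. For $h=1$ take $c_i=i-1$, and for $h=0$ take $c_i=0$. Padding with a repeated index shows that distinct multisets of any common size at most $h$ also have distinct sums.

**Lemma 6.** *Let $h\ge0$ satisfy $2h+1\le K/2$, and put*
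$$H=\min\Big\{(h+1)(2K)^h,\ \binom{2K+2h+1}{2h+1}\Big\}.$$
*There is a flat $a$ with $|a|^2\le64H^2K$ such that $|a^\top v|\ge\frac12$ for every nonzero $v\in\{0,\pm1,\pm2\}^K$ with $\|v\|_1\le2h+1$.*

*Proof.* We first find integers $p_1,\dots,p_{K-1}\in[H,2H]$ such that $\sum_iv_ip_i\ne0$ for every nonzero integer vector $v$ with $\|v\|_1\le2h+1$.

Suppose that $H=(h+1)(2K)^h$, and take $p_i=H+c_i$. If $\sum_iv_i=0$, the claim is the property of the $c_i$. If $\sum_iv_i\ge1$, the negative entries of $v$ have total size at most $h$, so $\sum_iv_ip_i\ge H-h(2K)^h>0$. The case $\sum_iv_i\le-1$ is symmetric.

If $H$ is the binomial coefficient, there are at most $H$ vectors $v$ to consider. Draw the $p_i$ independently and uniformly from the integers in $[H,2H]$. Each equation $\sum_iv_ip_i=0$ has probability at most $1/(H+1)$, so some choice avoids them all.

Now put $a_i'=\pm3p_i$ for $i<K$, choosing each sign opposite to that of the preceding partial sum. All partial sums then lie in $[-6H,6H]$. Put
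$$a_K'=1-\sum_{i<K}a_i',\qquad a=a'-K^{-1}\mathbf 1.$$
Then $a\perp\mathbf 1$ and $|a_i|\le8H$ for all $i$, while $|a_i|\ge2H$ for $i<K$. So $2H^2K\le|a|^2\le64H^2K$, and $a$ is flat.

Let $v$ be as in the statement. If $v_K=0$, the integer $a'^\top v$ is nonzero by the choice of the $p_i$. Otherwise $a'^\top v\equiv v_K\not\equiv0\pmod 3$. In both cases $|a^\top v|\ge1-(2h+1)/K\ge\frac12$. ∎

Let $h=o(K)$, write $k=2h+2$, and apply Lemma 5 to this vector $a$ with $\kappa=4k$. Consider a nonconstant $v\in\{0,\pm1\}^K$.

- If $|v^\circ|^2<k$, then $\|v^\circ\|_1\le2h+1$. Hence $Q(v)\ge\kappa(a^\top v^\circ)^2\ge k$.
- If $|v^\circ|^2\ge k$, then (2) gives $|\Pi v|^2\ge k(1-k/K)$. This is immediate when $j\le k$. When $j>k$, it follows from $k<j\le2K/3\le K-k$.

Moreover, (7) gives $\operatorname{Div}(\Sigma)\le\frac12\log\{1+1024(h+1)H^2K\}$. We have proved the following.

**Proposition 3.** *Let $0\le h=o(K)$, and let $H$ be as in Lemma 6. There is a matrix $\Sigma$ of the form in Lemma 5 such that*
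$$\operatorname{Div}(\Sigma)\le\log H+\tfrac12\log\big((h+1)K\big)+4,$$
*and $d(A)\ge(1-o(1))(2h+2)$ uniformly over all classes $\mathcal P$ and all $A\in\mathcal P$.*

### 4.4 The optimal sample sizes

**Theorem 1 (the staircase).** *Fix an integer $h\ge1$. Let $h\le m\le K/2$, and let $\mathcal P$ be $\mathcal P_m$ or a class $\mathcal P_{\ell,u}$ containing it. Suppose that $b\gg\log K$ and*
$$D-(h-\tfrac12)\log K\to+\infty,\qquad D-(h+\tfrac12)\log K\to-\infty.$$
*Then*
$$N^*(D,\mathcal P)\sim\frac{1-\rho}{h\mu^2}\,|\log(\alpha\wedge\beta)|.$$
*This value is attained by matrices with off-diagonal entries $\rho+O(1/K)$ and divergence at most $(h-\frac12)\log K+O(1)$. For every matrix within radius $D$, the lower bound holds under all but a vanishing fraction of the configurations in $\mathcal P_m$.*

*Proof.* The second condition on $D$ is the hypothesis of Proposition 1. Together with Lemma 1, it gives $\mathbb E_A[T]\ge(1-o(1))n_*/h$ outside a vanishing fraction of $\mathcal P_m$.

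For the upper bound, use Proposition 3 with $h-1$ in place of $h$. The divergence is at most $(h-\frac12)\log K+O(1)$, and $d(A)\ge(1-o(1))2h$ for all $A$. Lemma 2 completes the proof. ∎

**Theorem 2 (the first steps).** *Let $b\gg\log K$ and fix $x\in\mathbb R$.*

*(a) Suppose that $\mathcal P_{\ell,u}$ contains sets of at least two sizes. If $D=\frac12\log K+x$, then*
$$N^*(D,\mathcal P_{\ell,u})\sim\frac{2n_*}{\min\{2,\ 1+e^{2x+1}\}}.$$
*If $D-\frac12\log K\to-\infty$, then $N^*(D,\mathcal P_{\ell,u})\sim2n_*$.*

*(b) If $2\le m\le K/2$ and $D=\frac32\log K+x$, then*
$$N^*(D,\mathcal P_m)\sim\frac{n_*}{\min\{2,\ 1+6e^{2x+1}\}}.$$
*If $1\le m\le K/2$ and $D-\frac32\log K\to-\infty$, then $N^*(D,\mathcal P_m)\sim n_*$.*

*Proof.* In (a), each $e_i$ is a difference of indicators of two members of the class. In both parts, so is each $e_i-e_j$.

For the lower bounds, apply Lemma 1 to a closest pair of configurations. In (a), Proposition 2(a) bounds $\min_Ad(A)$ by $1+e^{2x+1}+o(1)$. Proposition 2(b), with an arbitrarily negative parameter, bounds it by $2+o(1)$. In (b), Proposition 2(b) gives the bound $2+12e^{2x+1}+o(1)$, and Proposition 1 with $h=2$ gives $4+o(1)$.

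For the upper bounds, fix $\varepsilon\in(0,1)$ and use Lemma 5.

In (a), let $a$ be the centred version of $((-1)^i)_{i\le K}$, and let $\kappa=(1-\varepsilon)e^{2x+1}$. Then $a$ is flat, $|a_i|=1+O(1/K)$ and $|a|^2\sim K$. Treating $j(v)=1$ and $j(v)\ge2$ separately in (2) and (7) gives $d(A)\ge\min\{1+\kappa,2\}-o(1)$.

In (b), let $a_i=i-(K+1)/2$ and $\kappa=12(1-\varepsilon)e^{2x+1}$. Then $a$ is flat and $|a|^2\sim K^3/12$. A single exchange $v=e_i-e_j$ has $|a^\top v|\ge1$, and every other difference has $|\Pi v|^2\ge4$. So $d(A)\ge\min\{2+\kappa,4\}-o(1)$.

In both cases, (7) gives $\operatorname{Div}(\Sigma)\le D+\frac12\log(1-\varepsilon)+o(1)$, which is eventually below $D$. Apply Lemma 2 and let $\varepsilon\to0$.

The statements for smaller $D$ follow from Remark 1, Lemma 1 and Proposition 2 with $x\to-\infty$. ∎

This identifies the radius within which the gap rule stays optimal. For a general $\Sigma$, put $\rho_0=\min_{i\ne j}\Sigma_{ij}$. Let $T_{\rm gap}$ be the first time at which the $m$th and $(m+1)$th largest coordinates of $S_n$ differ by at least
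$$c=\frac{1-\rho_0}{\mu}\big\{b+\log(m(K-m))\big\}.$$
At that time, select the $m$ largest coordinates. For $\Sigma=M$ this is the rule of Dey and Bhandari.

**Corollary 1.** *The gap rule belongs to $\Delta_{\alpha,\beta}(\mathcal P_m,\Sigma)$. Suppose that $b\gg\log K$.*

*(a) If $\rho_0\ge\rho-o(1)$ and $\operatorname{Div}(\Sigma)-\frac32\log K\to-\infty$, then outside a vanishing fraction of $A\in\mathcal P_m$,*
$$\mathbb E_A[T_{\rm gap}]\sim n_*\sim\inf_{\Delta_{\alpha,\beta}(\mathcal P_m,\Sigma)}\mathbb E_A[T].$$

*(b) For each fixed $x$, there are matrices with off-diagonal entries $\rho+O(1/K)$ and $\operatorname{Div}(\Sigma)\le\frac32\log K+x$ such that, for every $A\in\mathcal P_m$,*
$$\mathbb E_A[T_{\rm gap}]\ge\big(\min\{2,1+6e^{2x+1}\}-o(1)\big)\inf_{\Delta_{\alpha,\beta}(\mathcal P_m,\Sigma)}\mathbb E_A[T].$$

*Proof.* An error requires $S_{j,n}-S_{i,n}\ge c$ for some $n$, some $i\in A$ and some $j\notin A$. This walk has drift $-\mu$ and step variance $2(1-\Sigma_{ij})$. The exponential martingale bounds its crossing probability by $e^{-\mu c/(1-\Sigma_{ij})}\le e^{-b}/(m(K-m))$. A union bound proves validity.

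(a) For $n\ge c/\mu$ we have $\mathbb P_A(T_{\rm gap}>n)\le K^2e^{-(n\mu-c)^2/(8n)}$. Here $c/\mu\le(1+o(1))n_*$ and $n_*\gg\log K$. The sum of these bounds over $n\ge(1+\varepsilon)n_*$ therefore tends to zero for each $\varepsilon>0$. Proposition 1 with $h=1$ and Lemma 1 give the matching lower bound.

(b) Use the matrices from the proof of Theorem 2(b), with $\varepsilon\to0$ slowly. For them $c/\mu\sim n_*$. Fix $i\in A$ and $j\notin A$. A correct decision requires $S_{i,n}-S_{j,n}$ to reach $c$. For each $\varepsilon'>0$, Kolmogorov's inequality shows that this happens before time $(1-\varepsilon')c/\mu$ with probability $o(1)$. Hence $\mathbb E_A[T_{\rm gap}]\ge(1-o(1))n_*$. Compare this with the test of Lemma 2. ∎

**Remark 2.** The exceptional configurations in (a) cannot be removed. For $|A|=m=K/2$, use Lemma 5 with $a=\mathbf 1_A-\frac12\mathbf 1$ and a large fixed $\kappa$. The divergence is at most $\frac12\log K+O(1)$, yet $d(A)\ge\kappa$ for this particular $A$.

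The same arguments allow the number of steps to grow.

**Theorem 3.** *Suppose that $D\gg\log K$, $\log D/\log K\to\delta\in[0,1)$, $D\le m\le K/2$ and $b\gg D$. Let $\mathcal P$ be $\mathcal P_m$ or a class $\mathcal P_{\ell,u}$ containing it. Then*
$$1-\delta-o(1)\ \le\ \frac{N^*(D,\mathcal P)}{n_*(\log K)/D}\ \le\ \min\{1,2(1-\delta)\}+o(1).$$
*The two bounds agree when $\delta=0$, and they always lie within a factor of two.*

*Proof.* Fix $\varepsilon\in(0,1)$. Any $h$ of exact order $D/\log K$ satisfies $h\to\infty$, $h=K^{\delta+o(1)}$ and, eventually, $h\le m$.

Take $h=\lceil(1+\varepsilon)D/((1-\delta)\log K)\rceil$. Then $h\log(K/(2h))=(1+\varepsilon+o(1))D$. Proposition 1 and Lemma 1 give $N^*\ge(1-o(1))n_*/h$.

For the upper bound, put $\gamma=\min\{1,2(1-\delta)\}$ and $h=\lfloor(1-\varepsilon)D/(\gamma\log K)\rfloor$. Since $\binom{2K+k}{k}\le(3eK/k)^k$ for $k\le K$, we have $\log H\le(\gamma+o(1))h\log K$. The matrix in Proposition 3 thus has divergence at most $(1-\varepsilon+o(1))D$. Lemma 2 gives $N^*\le(1+o(1))n_*/h$. Let $\varepsilon\to0$ in both bounds. ∎

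## 5 False Discovery Rate Controlling Procedures

The false discovery rate lies between $1/K$ times the type I familywise error rate and that rate itself. The false non-discovery rate is related in the same way to the type II rate (He and Bartroff, 2021). The tests controlling these two rates at levels $\alpha$ and $\beta$ therefore form a class between $\Delta_{\alpha,\beta}$ and $\Delta_{K\alpha,K\beta}$.

Multiplying both levels by $K$ changes $b$ by $\log K$, which is $o(b)$ in Theorems 1–3. This gives the following.

**Corollary 2.** *If also $K(\alpha+\beta)\to0$, Theorems 1–3 hold with false discovery and false non-discovery rates in place of familywise error rates.*

## 6 The Case of Moderate Error Levels

Theorems 1–3 concern $b\gg D+\log K$. In the opposite range, the sample size is governed by the number of streams, and dependence helps in a different way.

**Theorem 4.** *Suppose that $1\le D\ll K$, $D\log(K/D)\ll m\le K/2$, and $\alpha,\beta\to0$ with $b\ll D+\log K$. Then*
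$$N^*(D,\mathcal P_m)\sim n^\circ:=\frac{2(1-\rho)}{\mu^2}\Big(\sqrt{\log(m/D)}+\sqrt{\log(K/D)}\Big)^2.$$
*This value is attained by matrices with off-diagonal entries $\rho+O(1/K)$. The lower bound also holds when $X_n-\mu\mathbf 1_A$ are i.i.d. from any law $\nu$, not depending on $A$, with $\mathrm{KL}(\nu\,\|\,N(0,M))\le D$.*

*Proof.* Put $\Gamma=\log(K/D)\to\infty$, so that $n^\circ$ has exact order $\Gamma$. If $\Sigma=\rho\mathbf 1\mathbf 1^\top+sR$, then up to a random multiple of $\mathbf 1$,
$$S_n/\sqrt{ns}=\tau\mathbf 1_A+W,\qquad\tau=\mu\sqrt{n/s},\quad W\sim N(0,R).\tag{8}$$

*Lower bound.* Let $U=D\Gamma\min\{\Gamma,\sqrt{m/(D\Gamma)}\}$. Then $D\Gamma\ll U\ll m$ and $\log(U/D)=o(\Gamma)$. With $\bar\Phi$ the standard normal tail, define $y_0$ and $y_1$ by
$$(K-m)\bar\Phi(y_0)=m\bar\Phi(y_1)=U.$$
Since $-\log\bar\Phi(y)\sim y^2/2$, we have $y_0=\sqrt{2\Gamma}+o(\sqrt\Gamma)$ and $y_1=\sqrt{2\log(m/D)}+o(\sqrt\Gamma)$. Thus $n=\lfloor s(y_0+y_1)^2/\mu^2\rfloor$ satisfies $n\sim n^\circ$ and $\tau\le y_0+y_1$.

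Take a test that is valid under $\nu$, and let $A$ be uniform on $\mathcal P_m$. Let $p$ and $p_0$ be the probabilities of $\{T\le n,\hat A=A\}$ under the noise laws $\nu$ and $N(0,M)$, respectively.

Under $N(0,M)$, the posterior of $A$ after $n$ observations is proportional to $\exp\{(\mu/s)\sum_{i\in A}S_{i,n}\}$. So $p_0$ is at most the probability that the signals are the $m$ largest coordinates in (8), with $R=I$. On that event, either every null has $W_j\le y_0$, or every signal has $W_i\ge y_0-\tau\ge-y_1$. By independence, $p_0\le2e^{-U}$.

Data processing and (1) give $nD\ge p(U-\log2)-\log2$. Since $nD=O(D\Gamma)\ll U$, we get $p\to0$. Under $\nu$, therefore, $\mathbb P(T\le n)\le p+\alpha+\beta\to0$. The average of $\mathbb E_A[T]$ is thus at least $(1-o(1))n^\circ$.

*Upper bound.* If $D\le40\log K$, take $R=I$ and $k=1$. Otherwise put $k=1+\lfloor D/(20\Gamma)\rfloor$ and $h=2(k-1)$. Take $a$ from Lemma 6, and take $R$ from Lemma 5 with $\kappa=K$. In this second case $2h+1\le D/(4\Gamma)$, so
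$$\operatorname{Div}(\Sigma)\le\log H+\log K+3\le\frac D{4\Gamma}\log\frac{12eK\Gamma}D+\frac D{40}+3\le D$$
for large $K$. In both cases $k\le m$, $\log(D/k)=o(\Gamma)$ and $b/k=o(\Gamma)$.

Now define positive numbers $y_0$ and $y_1$ by
$$y_0^2=2(1+\omega)\Big(\log\frac{eK}k+\frac{b+2}k\Big),\qquad y_1^2=2(1+\omega)\Big(\log\frac{em}k+\frac{b+2}k\Big).$$
We use the fixed sample size $n=\lceil s(y_0+y_1)^2/\mu^2\rceil\sim n^\circ$, for which $\tau\ge y_0+y_1$.

A sum of $k$ coordinates of $W$ has variance at most $(1+\omega)k$. The probability that some $k$ nulls all have $W_j\ge y_0$ is therefore at most
$$\binom Kk\exp\Big\{-\frac{ky_0^2}{2(1+\omega)}\Big\}\le e^{-b-2}.$$
The same bound holds for the event that some $k$ signals all have $W_i\le-y_1$.

Let $A_0$ index the $m$ largest coordinates of $S_n$. Outside these two events, $|A_0\setminus A|\le k-1$. Otherwise $k$ nulls would all rank above $k$ signals, although in $\tau\mathbf 1_A+W$ one of these nulls is below $y_0$ and one of these signals is above $y_0$.

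If $k=1$, select $A_0$. Otherwise, among the sets $B\in\mathcal P_m$ with $|A_0\setminus B|\le k-1$, select one that minimizes
$$\big|a^\top\big(S_n/(n\mu)-\mathbf 1_B\big)\big|.$$
Two distinct candidates differ in at most $4(k-1)=2h$ coordinates. By Lemma 6, their values of $a^\top\mathbf 1_B$ differ by at least $\frac12$.

For $B=A$ the criterion equals $|a^\top W|/\tau$. Applying $R^{-1}\succeq Kaa^\top$ to the vector $Ra$ gives $a^\top Ra\le1/K$. Since $\tau\ge1$, the criterion at $A$ is below $\frac14$ except with probability $2e^{-K/32}$. As $b=o(K)$, the total error probability is eventually at most
$$2e^{-b-2}+2e^{-K/32}\le e^{-b}.\qquad∎$$

For $m=K^{\gamma}$ and $D=K^\delta$ with $0\le\delta<\gamma<1$, the formula becomes
$$n^\circ=\frac{2(1-\rho)}{\mu^2}\big(\sqrt{\gamma-\delta}+\sqrt{1-\delta}\big)^2\log K.$$
At $\delta=\rho=0$ this is the known exact recovery boundary. Correlations of order $1/K$ can thus move that boundary. This is consistent with Gao and Stoev (2020), because our test does not simply threshold the coordinates.

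## 7 Concluding Remarks

At very small error levels, the sample size $n_*$ cannot be improved throughout a Kullback–Leibler neighbourhood of equicorrelation whose radius grows like $\frac32\log K$. Entrywise closeness gives no such guarantee: changing each correlation by $O(1/K)$ can divide the sample size by any fixed integer.

Our constructions describe a limit of what is possible. They are nearly singular in one direction, and the tests use exact knowledge of $\Sigma$ and $\mu$. We make no claim of computational efficiency. The lower bounds apply equally to procedures that lack this knowledge.

Three questions remain open here. We have not found the transition profile at $D=(h+\frac12)\log K+O(1)$ for $h\ge2$. Theorem 3 leaves a factor of at most two when $\delta>0$. Finally, we have not treated the boundary range in which $b$ has the same order as $D+\log K$.

## References

Armitage, P. (1950). Sequential analysis with more than two alternative hypotheses, and its relation to discriminant function analysis. *J. Roy. Statist. Soc. B* 12, 137–144.

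Bose, R. C. and Chowla, S. (1962). Theorems in the additive theory of numbers. *Comment. Math. Helv.* 37, 141–147.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46. arXiv:1512.01832.

Chaudhuri, A. and Fellouris, G. (2024). Joint sequential detection and isolation for dependent data streams. *Ann. Statist.* 52. arXiv:2207.00120.

Dey, M. and Bhandari, S. K. (2023). Asymptotically optimal sequential multiple testing procedures under dependence. arXiv:2309.16657.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* 26. arXiv:1811.05124.

Graham, R. L. and Sloane, N. J. A. (1980). Lower bounds for constant weight codes. *IEEE Trans. Inform. Theory* 26, 37–43.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38, 1686–1732.

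He, X. and Bartroff, J. (2021). Asymptotically optimal sequential FDR and pFDR control with (or without) prior information on the number of signals. *J. Statist. Plann. Inference* 210, 87–99.

Kovačević, M. (2014). Sidon sets, difference sets, and codes in $A_n$ lattices. arXiv:1409.5276.

Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.

Saad, E. M., Blanchard, G. and Verzelen, N. (2023). Covariance adaptive best arm identification. arXiv:2306.02630.

Song, Y. and Fellouris, G. (2017). Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals. *Electron. J. Statist.* 11, 338–363.

Tartakovsky, A., Nikiforov, I. and Basseville, M. (2014). *Sequential Analysis: Hypothesis Testing and Changepoint Detection.* CRC Press.
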